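# Isotropy Obstructs Dimension Reduction in $\ell_p$ for $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Townsend and Wang recently extended oblivious subspace injection (OSI) to $\ell_p$ and proved that it gives constant-factor sketch-and-solve regression. They left open how to construct practical sketches with this property. We show that for $p\ne2$ such a sketch can barely compress: injectivity on $s$-dimensional subspaces of $\mathbb R^n$ with failure probability $\rho$ requires at least $(1-\rho)^{1/s}n$ columns. Their regression proof uses only the upper half of isotropy, so we also determine what is gained by relaxing the lower half. Fix the injectivity $\alpha$ and $\rho>0$. For $p>2$, order $n$ columns are still needed. For $1\le p<2$, the optimal dimension is a staircase. If only the upper half is kept, $1/(L+1)<\alpha(1-\rho)<1/L$ for an integer $L$, and $n\ge s^{1+\gamma}$ for a fixed $\gamma>0$, then the optimal number of columns is $\Theta(s^{1-1/L}n^{1/L})$, with no logarithmic factors. The lower bound holds for arbitrary random matrices and is attained by a sparse one.

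## 1. Introduction

Let $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$, and $1\le p<\infty$. Sketch-and-solve regression draws a random matrix $\Omega\in\mathbb R^{n\times k}$ and returns
$$
\widetilde x\in\operatorname*{argmin}_{x\in\mathbb R^d}\|\Omega^\top(Ax-b)\|_p .
$$
The method is worthwhile when $k$ is much smaller than $n$. For $p=2$, Camaño, Epperly, Meyer, and Tropp [3] showed that constant-factor accuracy follows from two properties of $\Omega$: it preserves squared norms on average, and it is unlikely to shrink any vector of a fixed subspace too much. They called such a matrix an oblivious subspace injection (OSI). Gaussian matrices qualify with $k=O(d)$, as do very sparse ones; see Beretta et al. [2].

Problem 5.3 in [1] asks for a version of OSI suited to $\ell_p$ regression. Townsend and Wang [16, §5] supplied one, which is the case $\eta=0$ of the following definition.

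**Definition 1.1.** Let $1\le s\le n$, $\alpha\in(0,1]$, $\rho\in[0,1)$, and $\eta\in[0,1]$. We call a random matrix $\Omega\in\mathbb R^{n\times k}$ an *$(s,\alpha,\rho)$-OSI$_p$ with slack $\eta$* when it has the following two properties.

1. **Isotropy with slack:** $(1-\eta)\|z\|_p^p\le\mathbb E\|\Omega^\top z\|_p^p\le\|z\|_p^p$ for all $z\in\mathbb R^n$.
2. **Injectivity:** for each $s$-dimensional subspace $V\subseteq\mathbb R^n$, with probability at least $1-\rho$, we have $\|\Omega^\top v\|_p^p\ge\alpha\|v\|_p^p$ for all $v\in V$.

They proved [16, Corollary 5.3] that, if $\operatorname{rank}(A)\le s$ and $t\ge1$, then
$$
\mathbb P\Big\{\|A\widetilde x-b\|_p\le\big(1+2(t/\alpha)^{1/p}\big)\min_x\|Ax-b\|_p\Big\}\ge1-\rho-t^{-1}. \tag{1.1}
$$
They observed that uniform coordinate sampling is exactly isotropic in this sense, and left open the construction of practical sketches that are also injective. Their proof of (1.1) uses isotropy only through Markov's inequality, so it is valid for every slack, including $\eta=1$.

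In this paper, we determine how small a sketch satisfying Definition 1.1 can be. Write $k_\star$ for the least possible number of columns. Injectivity and the example $\Omega=I_n$ give $s\le k_\star\le n$. We first prove that
$$
k_\star\ge(1-\rho)^{1/s}n\quad(p\ne2,\ \eta=0),\qquad
k_\star\ge\alpha^{\frac2{p-2}}(1-\rho)^{\frac p{p-2}}\,n\quad(p>2,\ \text{any }\eta).
$$
Our main result concerns the remaining case, $1\le p<2$ with positive slack. Throughout, set
$$
a=\alpha(1-\rho),\qquad\kappa=\min\Big\{\frac1a,\ 1+\frac\eta a\Big\}. \tag{1.2}
$$
If $\rho>0$, $\kappa$ is not an integer, and $n\ge s^{1+\gamma}$ for some $\gamma>0$, then
$$
k_\star=\Theta\big(s^{1-1/L}\,n^{1/L}\big),\qquad L=\lfloor\kappa\rfloor, \tag{1.3}
$$
with constants depending only on $p,\alpha,\rho,\eta,\gamma$. Thus the exponent of $n$ does not depend on $p$, and it jumps as the injectivity varies (see Table 1).

| $\alpha(1-\rho)$ | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac14,\frac13)$ | $(\frac1{L+1},\frac1L)$ |
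|---|---|---|---|---|
| order of $k_\star$ | $n$ | $(sn)^{1/2}$ | $(s^2n)^{1/3}$ | $(s^{L-1}n)^{1/L}$ |

*Table 1. The optimal dimension for $1\le p<2$, $\eta=1$, $\rho>0$, and $n\ge s^{1+\gamma}$.*

The closest earlier result that we know is due to Li, Woodruff, and Yasuda [13, Theorems 1.4 and 1.5]. They studied oblivious sketches that preserve the entrywise $\ell_1$ norm of an $n\times n$ matrix, a requirement that also constrains the average dilation. They proved that the distortion is $\Omega(\log n/\log k)$, and that distortion $O(1/\lambda)$ is possible with $k=n^\lambda\operatorname{polylog}(n)$. An unspecified constant in the distortion leaves the exponent of $n$ undetermined, so such bounds cannot detect the steps in Table 1. For injections, (1.3) gives the exponent, the dependence on $s$, and the dimension itself up to a constant, for every $1\le p<2$.

Our proofs draw on several known ideas. Wang–Woodruff [19] tested $\ell_p$ subspace embeddings on random vectors of geometrically varying sparsity. We use similar vectors, and obtain exact thresholds by charging each sparsity to a disjoint set of entries of $\Omega$. Sketches that combine hashing with several sampling rates go back to Indyk–Woodruff [8]; see Verbin–Zhang [18], Clarkson–Woodruff [5], and [13]. Munteanu–Omlor–Woodruff [14] analyze the range of coordinate sizes that each rate captures. Our construction belongs to this family. What is new is an analysis that holds uniformly on a subspace and loses neither a constant in $\alpha$ nor a logarithm in $k$.

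Section 2 treats exact isotropy, and Section 3 treats $p>2$. Section 4 proves the two halves of (1.3). Section 5 returns to regression and describes how far (1.1) can be pushed.

We write $\omega_j$ for the $j$th column of $\Omega$, and $v_T$ for the vector $v$ with its entries outside $T$ set to zero. Unit vectors are normalized in $\ell_p$.

## 2. Exact isotropy implies coordinate sampling

The Euclidean theory has many isotropic sketches because of the parallelogram law. For $p\ne2$, the $\ell_p$ version of that law holds only for disjointly supported vectors. Lamperti [10] used this fact to classify the isometries of $L_p$. It applies here because exact isotropy says that $z\mapsto\Omega^\top z$ is an isometry into an $L_p$ space.

**Theorem 2.1.** *Let $p\ne2$, and let $\Omega\in\mathbb R^{n\times k}$ be an $(s,\alpha,\rho)$-OSI$_p$ with slack $0$. Then, almost surely, each column of $\Omega$ has at most one nonzero entry. Moreover, $k\ge(1-\rho)^{1/s}n$.*

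*Proof.* Let $\Delta(x,y)=|x+y|^p+|x-y|^p-2|x|^p-2|y|^p$, which vanishes when $xy=0$. If $xy\ne0$ and $p<2$, then
$$
\tfrac12\big(|x+y|^p+|x-y|^p\big)\le(x^2+y^2)^{p/2}<|x|^p+|y|^p .
$$
Both inequalities reverse for $p>2$. Hence $\Delta$ has a fixed sign and vanishes only when $xy=0$. For $i\ne i'$, isotropy at $e_i\pm e_{i'}$, $e_i$, and $e_{i'}$ gives
$$
\mathbb E\sum_{j=1}^k\Delta(\Omega_{ij},\Omega_{i'j})=2+2-2-2=0 .
$$
Therefore $\Omega_{ij}\Omega_{i'j}=0$ almost surely, which is the first claim.

It follows that $\Omega$ has at most $k$ nonzero rows. Assume $k\le n$, and let $V$ be spanned by a uniformly random set of $s$ coordinate vectors, chosen independently of $\Omega$. Injectivity on $V$ requires the corresponding $s$ rows to be nonzero. Thus
$$
1-\rho\le\binom ks\Big/\binom ns\le(k/n)^s.\qquad\square
$$

For example, if $\rho=1/20$ and $s=100$, then $k>0.999n$, however small $\alpha$ is. Substantial compression therefore requires positive slack.

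## 3. Relaxed isotropy for $p>2$

When $p>2$, slack saves at most a constant factor. We compare coordinate vectors with sign vectors, as in the lower bounds for linear dimension reduction of Charikar–Sahai [4] and Lee–Mendel–Naor [12].

**Proposition 3.1.** *Let $p>2$. Every $(s,\alpha,\rho)$-OSI$_p$, with any slack, has $k\ge\alpha^{2/(p-2)}(1-\rho)^{p/(p-2)}n$.*

*Proof.* Let $G$ count the indices $i$ with $\|\Omega^\top e_i\|_p^p\ge\alpha$. Injectivity gives $\mathbb EG\ge(1-\rho)n$. Since $\|\cdot\|_2\ge\|\cdot\|_p$, we have $\|\Omega\|_F^2\ge\alpha^{2/p}G$. Let $z$ be a uniformly random sign vector independent of $\Omega$. Upper isotropy and three applications of Jensen's inequality give
$$
n\ge\mathbb E\sum_j|\omega_j^\top z|^p\ge\mathbb E\sum_j\|\omega_j\|_2^p\ge k^{1-p/2}\,\mathbb E\|\Omega\|_F^p\ge k^{1-p/2}\alpha\big((1-\rho)n\big)^{p/2}.
$$
Rearranging completes the proof. $\square$

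## 4. Relaxed isotropy for $1\le p<2$

Fix $1\le p<2$ throughout this section. For independent random signs $\sigma_i$ and real numbers $c_i$,
$$
\mathbb E\Big|\sum_i\sigma_ic_i\Big|^p\le\Big(\sum_ic_i^2\Big)^{p/2}\le\sum_i|c_i|^p. \tag{4.1}
$$
A sketch can therefore add coordinates together without violating upper isotropy. The cost is cancellation, which works against injectivity.

### 4.1. A lower bound from disjoint scales

Sort each column of $\Omega$ by magnitude, and consider a random test vector supported on a fraction $\mu$ of the coordinates. Entries far beyond position $1/\mu$ in their column contribute little, because their contributions cancel. Entries well before position $s/(\mu k)$ can be avoided by choosing the test vector inside an $s$-dimensional subspace. The entries between these positions must supply all of the injectivity. Widely separated values of $\mu$ use disjoint entries, while isotropy bounds the total mass of all entries.

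The next lemma controls the cancellation errors at all scales together. Set $K_p=4/(1-2^{p/2-1})$.

**Lemma 4.1.** *Let $y_1\ge y_2\ge\dots\ge0$ be finitely supported, and let $x_0,\dots,x_L>0$ satisfy $x_\ell\ge2x_{\ell+1}$. Then*
$$
\sum_{\ell=0}^Lx_\ell^{1-p/2}\Big(\sum_{r>x_\ell}y_r^2\Big)^{p/2}\le K_p\sum_ry_r^p .
$$

*Proof.* Group the indices into the intervals $[2^t,2^{t+1})$, $t\ge0$. Monotonicity and the subadditivity of $x\mapsto x^{p/2}$ give
$$
\Big(\sum_{r>x_\ell}y_r^2\Big)^{p/2}\le\sum_{t:\,2^{t+1}>x_\ell}2^{tp/2}\,y_{2^t}^p .
$$
For fixed $t$, summing a geometric series gives
$$
\sum_{\ell:\,x_\ell<2^{t+1}}x_\ell^{1-p/2}\le\tfrac12K_p\,2^{t(1-p/2)} .
$$
The left side of the lemma is thus at most $\frac12K_p\sum_t2^ty_{2^t}^p\le K_p\sum_ry_r^p$. $\square$

**Theorem 4.2.** *Let $\Omega\in\mathbb R^{n\times k}$ be an $(s,\alpha,\rho)$-OSI$_p$ with slack $\eta$, where $1\le p<2$. For $0<\varepsilon<1$, set*
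$$
R=(K_p/\varepsilon)^{2/(2-p)},\qquad B=\Big\lceil\frac{Rk}{\varepsilon s}\Big\rceil,\qquad a_\varepsilon=\alpha(1-\rho-\varepsilon).
$$
*Then every integer $L\ge0$ with $sB^L\le n$ satisfies*
$$
La_\varepsilon+\max\{a_\varepsilon,\,1-\eta\}\le1+\varepsilon. \tag{4.2}
$$

*Proof.* Let $r(i,j)$ be the position of $|\Omega_{ij}|$ when column $j$ is sorted in decreasing order of magnitude, with ties broken by index. For an interval $J$, define
$$
W(J)=\frac1n\sum_{(i,j):\,r(i,j)\in J}|\Omega_{ij}|^p .
$$
Upper isotropy at the coordinate vectors gives $\mathbb EW((0,\infty))\le1$. Put
$$
\mu_\ell=\frac{sB^\ell}n,\qquad x_\ell=\frac R{\mu_\ell},\qquad
\Gamma_\ell=\frac{\mu_\ell^{p/2-1}}n\sum_{j=1}^k\Big(\sum_{i:\,r(i,j)>x_\ell}\Omega_{ij}^2\Big)^{p/2}.
$$
Since $k\ge s$, we have $B\ge2$. Applying Lemma 4.1 to each column yields
$$
\sum_{\ell=0}^L\mathbb E\Gamma_\ell\le K_pR^{p/2-1}=\varepsilon. \tag{4.3}
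$$

Fix $0\le\ell\le L$. Independently of $\Omega$, choose disjoint sets $I_1,\dots,I_s\subseteq\{1,\dots,n\}$ of size $B^\ell$ uniformly at random, together with independent signs $\sigma_i$. Each index belongs to $I=\bigcup_tI_t$ with probability $\mu_\ell$. Set
$$
z_t=\sum_{i\in I_t}\sigma_ie_i,\qquad V=\operatorname{span}(z_1,\dots,z_s).
$$
Given a cutoff $0\le x\le x_\ell$, let $Q$ be the set of indices $i$ such that $r(i,j)\le x$ for some $j$. Then $|Q|\le kx$. Define
$$
G=\{t:I_t\cap Q=\emptyset\},\qquad v=\sum_{t\in G}z_t .
$$
The set $G$ does not depend on the signs. Averaging over them and using (4.1), we obtain
$$
\mathbb E_\sigma|\omega_j^\top v|^p\le\sum_{i\in I:\ x<r(i,j)\le x_\ell}|\Omega_{ij}|^p+\Big(\sum_{i\in I:\ r(i,j)>x_\ell}\Omega_{ij}^2\Big)^{p/2}.
$$
Now average over $I$, applying Jensen's inequality to the last term, and sum over $j$. This gives
$$
\mathbb E\|\Omega^\top v\|_p^p\le\mu_\ell n\ \mathbb E\big[W((x,x_\ell])+\Gamma_\ell\big]. \tag{4.4}
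$$

First take $x=x_{\ell+1}$. Then $\mathbb E(s-|G|)\le\mu_\ell kx_{\ell+1}=Rk/B\le\varepsilon s$. Although $v$ depends on $\Omega$, it lies in $V$, which does not. The event $\mathcal E$ that $\Omega$ is injective on $V$ therefore has probability at least $1-\rho$, and
$$
\mathbb E\|\Omega^\top v\|_p^p\ge\alpha B^\ell\,\mathbb E\big[|G|\mathbf 1_{\mathcal E}\big]\ge\alpha B^\ell s(1-\rho-\varepsilon)=a_\varepsilon\mu_\ell n .
$$
Comparison with (4.4) shows that
$$
a_\varepsilon\le\mathbb E\big[W((x_{\ell+1},x_\ell])+\Gamma_\ell\big],\qquad0\le\ell\le L. \tag{4.5}
$$

Next take $\ell=L$ and $x=0$. Now $v=\sum_tz_t$ is independent of $\Omega$, so lower isotropy bounds the left side of (4.4) from below by $(1-\eta)\mu_Ln$. Together with (4.5), this gives
$$
\max\{a_\varepsilon,1-\eta\}\le\mathbb E\big[W((0,x_L])+\Gamma_L\big]. \tag{4.6}
$$
Add (4.6) to the inequalities (4.5) for $0\le\ell<L$. The intervals are disjoint, so the terms involving $W$ contribute at most $1$. By (4.3), the remaining terms contribute at most $\varepsilon$. $\square$

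The lower bound in (1.3) follows, with no restriction on the relative sizes of $n$ and $s$.

**Corollary 4.3.** *Let $1\le p<2$, and let $L\ge1$ be an integer with $\kappa<L+1$. There is $c=c(p,\alpha,\rho,\eta,L)>0$ such that $k_\star\ge c\,s^{1-1/L}n^{1/L}$ for all $1\le s\le n$.*

*Proof.* By (1.2), either $(L+1)a>1$ or $La>\eta$. Hence
$$
\varepsilon=\frac{La+\max\{a,1-\eta\}-1}{L+3}
$$
lies in $(0,1)$. Since $a_\varepsilon\ge a-\varepsilon$, the left side of (4.2) is at least $1+2\varepsilon$. Theorem 4.2 therefore forces $sB^L>n$. As $B\le2Rk/(\varepsilon s)$, the claim holds with $c=\varepsilon/(2R)$. $\square$

### 4.2. A sparse sketch attains the lower bound

For a unit vector $v$, call $w_i=|v_i|^p$ the *weight* of coordinate $i$. We concatenate $L$ sketches, each responsible for one range of weights. A hashing block handles the largest weights, sparse random blocks handle the intermediate ones, and uniform sampling handles the smallest.

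We use two standard tools, in which $K\ge1$ is an absolute constant.

**Talagrand's inequality** ([15, Theorem 1.4]; see [11, Corollary 7.8] for this form). Let $Y_1,\dots,Y_N$ be independent, not necessarily identically distributed. Let $\mathcal F$ be a countable family of functions with $\mathbb Ef(Y_i)=0$ and $|f|\le U$. If $Z=\sup_{f\in\mathcal F}|\sum_if(Y_i)|$ and $\nu\ge\sup_f\sum_i\mathbb Ef(Y_i)^2+U\,\mathbb EZ$, then
$$
\mathbb P\{Z\ge\mathbb EZ+x\}\le K\exp\Big(-\frac x{KU}\log\Big(1+\frac{Ux}\nu\Big)\Big),\qquad x>0. \tag{4.7}
$$

**Vapnik–Chervonenkis bounds.** If $\mathcal G$ is a vector space of real functions of dimension at most $r$, where $r\ge1$, then the sets $\{g\ge0\}$, $g\in\mathcal G$, have VC dimension at most $r$ [6, Theorem 7.2]. By the Sauer–Shelah lemma, they cut out at most $(N+1)^r$ subsets of any $N$ points $y_1,\dots,y_N$. Also, by the entropy integral [17, Corollary 2.2.8 and Theorem 2.6.4],
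$$
\mathbb E\sup_{g\in\mathcal G}\Big|\sum_j\sigma_jc_j\mathbf 1\{g(y_j)\ge0\}\Big|\le K\sqrt r\,\|c\|_2,\qquad c\in\mathbb R^N. \tag{4.8}
$$

Our first lemma concerns sketches with independent columns. It is in the spirit of the small-ball method of Koltchinskii–Mendelson [9]. To avoid a factor $\log s$, we apply (4.8) separately near each point of a coarse net.

**Lemma 4.4.** *For $0<\varepsilon<1/2$, there is $C_1=C_1(\varepsilon)$ with the following property. Let $\xi_1,\dots,\xi_m$ be independent copies of a random vector $\xi\in\mathbb R^n$ satisfying $\mathbb E|\xi^\top z|^p\le\|z\|_p^p$ for all $z$. Let $\dim V=s$, $M>0$, and $m\ge C_1sM$. With probability at least $1-\varepsilon$, every unit vector $v\in V$ satisfies*
$$
\frac1m\sum_{j=1}^m|\xi_j^\top v|^p\ge\mathbb E\min\{|\xi^\top v|^p,M\}-5\varepsilon .
$$

*Proof.* Set $F(v)=(\mathbb E\min\{|\xi^\top v|^p,M\})^{1/p}$. By Minkowski's inequality, $F$ is $1$-Lipschitz in $\ell_p$, and $F\le1$ on the unit sphere. By continuity, it suffices to consider $v$ in a countable dense subset of the unit sphere of $V$.

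Choose an $\varepsilon^2$-net of that sphere with at most $(3/\varepsilon^2)^s$ points. For a net point $u$, define
$$
\phi(y)=\min\{|y^\top u|^p,M\},\qquad H_v=\big\{y:(y^\top u)\,y^\top(v-(1-\varepsilon)u)\ge0\big\},
$$
and
$$
Z_u=\sup_v\Big|\sum_{j=1}^m\big((\phi\mathbf 1_{H_v})(\xi_j)-\mathbb E(\phi\mathbf 1_{H_v})(\xi)\big)\Big| .
$$
The functions defining the sets $H_v$ lie in a space of dimension at most $s$, and $\mathbb E\phi(\xi)^2\le M$. Symmetrization and (4.8) give $\mathbb EZ_u\le2K\sqrt{smM}\le\varepsilon m/2$ when $C_1$ is large. Applying (4.7) with $U=M$, $\nu=2mM$, and $x=\varepsilon m/2$ yields
$$
\mathbb P\{Z_u>\varepsilon m\}\le K\exp\Big(-\frac{\varepsilon C_1s}{2K}\log(1+\varepsilon/4)\Big).
$$
For large $C_1$, it follows that $Z_u\le\varepsilon m$ at every net point with probability at least $1-\varepsilon$.

Suppose this holds. Given $v$, choose a net point $u$ with $\|v-u\|_p\le\varepsilon^2$. For $y\in H_v$, we have $|y^\top v|\ge(1-\varepsilon)|y^\top u|$, and hence $|y^\top v|^p\ge(1-2\varepsilon)\phi(y)$. For $y\notin H_v$, we have $|y^\top(v-u)|>\varepsilon|y^\top u|$, and hence
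$$
\mathbb E(\phi\mathbf 1_{H_v^c})(\xi)\le\varepsilon^{-p}\|v-u\|_p^p\le\varepsilon .
$$
Consequently,
$$
\frac1m\sum_j|\xi_j^\top v|^p\ge(1-2\varepsilon)\big(F(u)^p-2\varepsilon\big)\ge F(v)^p-2\varepsilon^2-4\varepsilon\ge F(v)^p-5\varepsilon.\qquad\square
$$

For a sparse random column, the truncated expectation captures a range of weights.

**Lemma 4.5.** *Let $0<\theta\le1$ and $0<\varepsilon<1/2$. Let $\xi$ have independent entries equal to $\pm\theta^{-1/p}$ with probability $\theta/2$ each, and zero otherwise. Then $\mathbb E|\xi^\top z|^p\le\|z\|_p^p$ for all $z$. For every unit vector $v$ and every $M>0$,*
$$
\mathbb E\min\{|\xi^\top v|^p,M\}\ge\sum_{i:\,w_i\ge\theta/\varepsilon^3}\min\{w_i,M\theta\}-4\varepsilon .
$$

*Proof.* The first claim follows from (4.1) by conditioning on the support of $\xi$.

Let $T=\{i:w_i\ge\theta/\varepsilon^3\}$, so that $\theta|T|\le\varepsilon^3$. For $i\in T$, let $\mathcal E_i$ be the event that $\xi_i$ is the only nonzero entry of $\xi_T$ and that $|\xi^\top v_{T^c}|^p\le1/\varepsilon$. These events are disjoint. Independence and Markov's inequality give $\mathbb P(\mathcal E_i)\ge\theta(1-\varepsilon)^2$.

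On $\mathcal E_i$, we have $|\xi_iv_i|^p=w_i/\theta\ge\varepsilon^{-3}$. Thus $|\xi^\top v_{T^c}|\le\varepsilon|\xi_iv_i|$, and $|\xi^\top v|^p\ge(1-\varepsilon)^2w_i/\theta$. The expectation is therefore at least $(1-\varepsilon)^4\sum_{i\in T}\min\{w_i,M\theta\}$. The last sum is at most $1$, which proves the claim. $\square$

The largest weights require a different block. A CountSketch is an $n\times m$ matrix with independent rows, each containing a single random sign in a uniformly random position. Let $\Phi_1,\dots,\Phi_D$ be independent CountSketches, and write row $i$ of $\Phi_t$ as $\sigma_{t,i}e_{h_t(i)}^\top$. Set
$$
\Phi=D^{-1/p}[\,\Phi_1\ \cdots\ \Phi_D\,].
$$
This is the SparseStack matrix of [2, 3], normalized for $\ell_p$. By (4.1), $\mathbb E\|\Phi^\top z\|_p^p\le\|z\|_p^p$.

**Lemma 4.6.** *Given $0<\varepsilon<1/2$, $0<\delta<1$, and $L\ge1$, there are constants $D,C_2,m_0$ with the following property. Suppose that $m\ge m_0$, $n\le m^L$, and $\dim V=s\le m^{1-\delta}$. With probability at least $1-\varepsilon$, every unit vector $v\in V$ satisfies*
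$$
\|\Phi^\top v\|_p^p\ge\sum_i(w_i-C_2/m)_+-7\varepsilon .
$$

*Proof.* Take
$$
D=\Big\lceil\frac{110KL}{\varepsilon^2\delta}\Big\rceil,\qquad C_2=4\varepsilon^{-2}e^{2K/\varepsilon^2}.
$$
Throughout, $m\ge C_2$ is sufficiently large in terms of $\varepsilon,\delta,L$. Call each pair $(t,j)$ a *bucket*, and say that it contains $i$ when $h_t(i)=j$.

*The possible sets of large coordinates.* Let $\mathcal T$ be the family of nonempty sets of the form $\{i:|v_i|>\tau\}$, where $v\in V$ and $\tau>0$. The functions $i\mapsto\tau\pm v_i$ lie in a space of dimension at most $s+1$. Hence $|\mathcal T|\le(n+1)^{2s+2}\le m^{8Ls}$. There are also at most $n^q$ sets of size $q$. Thus $\mathcal T$ has at most $m^{8Lq'}$ members of size $q$, where $q'=\min\{q,s\}$.

Fix $T\in\mathcal T$ and an integer $N$ with $q=|T|\le N\le2m/C_2$. We bound the probabilities of two bad events for this pair.

*Collisions within $T$.* Let $X$ count the pairs $(t,i)$, with $i\in T$, for which $h_t(i)=h_t(i')$ for some smaller $i'\in T$. When the hash values are revealed in order, each pair is counted with conditional probability at most $q/m$. Since $m/q\ge C_2/2\ge4^{1/\varepsilon}$,
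$$
\mathbb P\{X\ge\varepsilon Dq\}\le2^{Dq}(q/m)^{\varepsilon Dq}\le\exp\big(-\tfrac12\varepsilon Dq\log(m/q)\big)\le m^{-11Lq'}. \tag{4.9}
$$
For the last step, $y\log(m/y)$ increases on $(0,m/e]$, so $q\log(m/q)\ge q'\log(m/q')\ge\delta q'\log m$. If $X<\varepsilon Dq$, then at least $Dq-2X\ge(1-2\varepsilon)Dq$ buckets contain exactly one element of $T$.

*Interference from outside $T$.* Let $J$ be the set of buckets that meet $T$. Define
$$
\mathcal F=\{v_{T^c}:v\in V,\ \|v_{T^c}\|_\infty\le1,\ \|v_{T^c}\|_2^2\le N\},\qquad
Y=\sup_{f\in\mathcal F}\sum_{(t,j)\in J}|(\Phi_t^\top f)_j| ,
$$
and put $x=\varepsilon^2Dq+m^{-\delta/4}N$. We claim that
$$
\mathbb P\{Y>2x\}\le Km^{-11Lq'}. \tag{4.10}
$$

Condition on the rows indexed by $T$, which determine $J$. For a sign pattern $\zeta\in\{\pm1\}^J$, extended by zero outside $J$, set
$$
g_{t,i}=\zeta_{t,h_t(i)}\sigma_{t,i},\qquad Z_\zeta=\sup_{f\in\mathcal F}\Big|\sum_{t=1}^D\sum_{i\notin T}g_{t,i}f_i\Big| .
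$$
Then $Y=\max_\zeta Z_\zeta$, and each supremum may be taken over a countable dense subset of $\mathcal F$. The variables $g_{t,i}$, $i\notin T$, are independent, centered, and bounded by $1$, with variance at most $q/m$. For each $f\in\mathcal F$, the double sum therefore has variance at most $DqN/m\le xN/(\varepsilon^2m)$.

Let $g$ have entries $\sum_tg_{t,i}$ outside $T$ and zero entries on $T$. Its covariance matrix is at most $(Dq/m)I_n$. Let $P$ be the orthogonal projector onto $\{v_{T^c}:v\in V\}$, which has rank at most $s$. Then
$$
\mathbb EZ_\zeta\le\sqrt N\,\mathbb E\|Pg\|_2\le\sqrt{DqNs/m}\le xm^{-\delta/4},
$$
where the last step uses $s/m\le m^{-\delta}$ and $x\ge2\varepsilon m^{-\delta/8}\sqrt{DqN}$.

We can thus apply (4.7) with $U=1$ and $\nu=x/\Lambda$, where
$$
\Lambda^{-1}=\frac N{\varepsilon^2m}+m^{-\delta/4}.
$$
The choice of $C_2$ ensures that $\log\Lambda\ge2K/\varepsilon^2$. A union bound over the at most $2^{Dq}$ sign patterns gives
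$$
\mathbb P\{Y>2x\}\le K2^{Dq}\exp\Big(-\frac{x\log\Lambda}K\Big)\le K\exp\Big(-\frac{x\log\Lambda}{2K}\Big).
$$
If $N\le m^{1-\delta/2}$, then $\Lambda\ge m^{\delta/5}$, and the choice of $D$ gives $x\log\Lambda/(2K)\ge11Lq\log m$. If $N>m^{1-\delta/2}$, then
$$
\frac{x\log\Lambda}{2K}\ge x\ge m^{1-3\delta/4}\ge11Ls\log m .
$$
This proves (4.10) in both cases.

There are at most $m^2$ choices of $(q,N)$. By (4.9), (4.10), and the count of $\mathcal T$, the probability that a bad event occurs for any pair $(T,N)$ is at most $(K+1)/m\le\varepsilon$. Assume from now on that none occurs.

*Integration over thresholds.* Let $v\in V$ be a unit vector, and let $C_2/m\le u\le1$. Set
$$
T=\{i:w_i>u\},\qquad q(u)=|T|,\qquad N=\lceil1/u\rceil .
$$
Then $q(u)\le N\le2/u\le2m/C_2$. Suppose that $T$ is nonempty. The vector $f=u^{-1/p}v_{T^c}$ belongs to $\mathcal F$, because $\|f\|_\infty\le1$ and $\|f\|_2^2\le\|f\|_p^p\le1/u$. Hence at most $2x/\varepsilon$ buckets in $J$ have $|(\Phi_t^\top f)_j|>\varepsilon$. Any other bucket containing exactly one element of $T$ has $|(\Phi_t^\top v)_j|>(1-\varepsilon)u^{1/p}$. Therefore
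$$
\#\big\{(t,j):|(\Phi_t^\top v)_j|^p>(1-\varepsilon)^pu\big\}\ge(1-4\varepsilon)Dq(u)-\frac{4m^{-\delta/4}}{\varepsilon u}.
$$
This inequality also holds when $T$ is empty.

Integrate over $C_2/m\le u\le1$. The left side integrates to at most $(1-\varepsilon)^{-p}D\|\Phi^\top v\|_p^p$. The integral of $q(u)$ is $S=\sum_i(w_i-C_2/m)_+\le1$. The error term integrates to at most $4\varepsilon^{-1}m^{-\delta/4}\log m\le\varepsilon$. We conclude that
$$
\|\Phi^\top v\|_p^p\ge(1-\varepsilon)^p(S-5\varepsilon)\ge S-7\varepsilon.\qquad\square
$$

We can now assemble the sketch.

**Theorem 4.7.** *Let $1\le p<2$, $\rho>0$, and $\gamma>0$, and let $L\ge1$ be an integer with $\kappa>L$. There is $C=C(\alpha,\rho,\eta,\gamma,L)$ such that, whenever $n\ge s^{1+\gamma}$, there exists an $(s,\alpha,\rho)$-OSI$_p$ with slack $\eta$ and*
$$
k\le C\,s^{1-1/L}n^{1/L}.
$$
*Each of its rows has at most $C$ nonzero entries in expectation.*

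*Proof.* For $L=1$, take $\Omega=I_n$. Suppose that $L\ge2$. The hypothesis $\kappa>L$ says that $La<1$ and $(L-1)a<\eta$. We can therefore choose $\varepsilon>0$ so small that $L\varepsilon\le\rho$, $9L\varepsilon<1$, and
$$
\beta=\frac a{(1-L\varepsilon)(1-9L\varepsilon)}\quad\text{satisfies}\quad L\beta\le1,\quad(L-1)\beta\le\eta .
$$
Take $C_1$ from Lemma 4.4, and take $D,C_2,m_0$ from Lemma 4.6 with $\delta=\gamma/(L+\gamma)$. For a large constant $C_3$, set
$$
m=\big\lceil C_3s^{1-1/L}n^{1/L}\big\rceil,\qquad M=\frac m{C_1s},\qquad\tau_\ell=\frac{C_2}{m\,(\varepsilon^3M)^{\ell-1}}\quad(1\le\ell\le L-1).
$$
Then $n\le m^L$. Also $m\ge s^{1+\gamma/L}$, so $s\le m^{1-\delta}$. Since $m\ge C_3$, $M\ge C_3/C_1$, and $mM^{L-1}\ge C_3^LC_1^{1-L}n$, we may choose $C_3$ so that
$$
m\ge\max\{m_0,C_2\},\qquad\varepsilon^3M\ge1,\qquad\tau_{L-1}\le M/n .
$$

Define $L$ independent blocks.

- $\Psi_0$ is the matrix $\Phi$ of Lemma 4.6.
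- For $1\le\ell\le L-2$, the block $\Psi_\ell$ has $m$ independent columns distributed as $m^{-1/p}\xi$, where $\xi$ is the vector of Lemma 4.5 with $\theta=\tau_\ell/M\le1$. Note that $\theta/\varepsilon^3=\tau_{\ell+1}$.
- $\Psi_{L-1}$ has $m$ independent columns distributed as $m^{-1/p}\xi$, where $\xi=n^{1/p}e_I$ and $I$ is uniform on $\{1,\dots,n\}$.

Every block satisfies $\mathbb E\|\Psi_\ell^\top z\|_p^p\le\|z\|_p^p$, with equality for the last one. For that block, we also have $\mathbb E\min\{|\xi^\top v|^p,M\}=\sum_i\min\{w_i,M/n\}$.

Fix an $s$-dimensional subspace $V$. By Lemmas 4.4–4.6, with probability at least $1-L\varepsilon$, every unit vector $v\in V$ satisfies
$$
\sum_{\ell=0}^{L-1}\|\Psi_\ell^\top v\|_p^p\ge\sum_i\Big[(w_i-\tau_1)_++\sum_{\ell=1}^{L-2}\min\{w_i,\tau_\ell\}\mathbf 1\{w_i\ge\tau_{\ell+1}\}+\min\{w_i,\tau_{L-1}\}\Big]-9L\varepsilon .
$$
The $\ell$th term of the inner sum is at least $\min\{w_i,\tau_\ell\}-\min\{w_i,\tau_{\ell+1}\}$. By telescoping, the bracket is at least $w_i$. The right side is therefore at least $1-9L\varepsilon$.

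Let $\beta_\star=1-(L-1)\beta$, so that $\beta_\star\ge\max\{\beta,1-\eta\}$. Let $\chi$ be an independent Bernoulli variable with mean $\pi=(1-\rho)/(1-L\varepsilon)\le1$, and set
$$
\Omega=(\chi/\pi)^{1/p}\big[\,\beta^{1/p}\Psi_0\ \cdots\ \beta^{1/p}\Psi_{L-2}\ \ \beta_\star^{1/p}\Psi_{L-1}\,\big].
$$
Then $\beta_\star\|z\|_p^p\le\mathbb E\|\Omega^\top z\|_p^p\le\|z\|_p^p$, which gives isotropy with slack $\eta$. With probability at least $\pi(1-L\varepsilon)=1-\rho$, every unit vector $v\in V$ satisfies
$$
\|\Omega^\top v\|_p^p\ge\frac\beta\pi(1-9L\varepsilon)=\alpha .
$$
Finally, $\Omega$ has $(D+L-1)m$ columns. The expected number of nonzero entries in a row is at most $D+LC_2+m/n$, and $m/n\le C_3+1$. $\square$

When $\kappa$ is not an integer, Corollary 4.3 and Theorem 4.7 both apply with $L=\lfloor\kappa\rfloor$. Together they prove (1.3).

## 5. Consequences for $\ell_p$ regression

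At a given success probability, the guarantee (1.1) improves as $\alpha$ increases. The results above identify the largest $\alpha$ available for a prescribed sketch size.

**Corollary 5.1.** *Fix $1\le p<2$, $\rho\in(0,1)$, $\eta\in(0,1]$, $\gamma>0$, and $\lambda\in(0,1)$ with $1/\lambda$ not an integer. Set $L=\lceil1/\lambda\rceil$ and $k=\lfloor s(n/s)^\lambda\rfloor$. As $n\to\infty$ with $n\ge s^{1+\gamma}$, the supremum of those $\alpha\in(0,1]$ for which an $(s,\alpha,\rho)$-OSI$_p$ with slack $\eta$ and $k$ columns exists converges to*
$$
\min\Big\{1,\ \frac1{(1-\rho)L},\ \frac\eta{(1-\rho)(L-1)}\Big\}.
$$

*Proof.* We have $n/s\to\infty$ and $1/L<\lambda<1/(L-1)$. If $a<\min\{1/L,\eta/(L-1)\}$, then $\kappa>L$. For large $n$, Theorem 4.7 gives a sketch with at most $k$ columns, which we pad with zeros. If $a$ exceeds this minimum, then $\kappa<L$. Corollary 4.3, applied with $L-1$, shows that $k$ columns are too few for large $n$. $\square$

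For instance, suppose that $1\le p<2$ and $n\ge d^{1+\gamma}$. Theorem 4.7 with $\eta=1$, $\alpha=1/2$, and any fixed $\rho>0$ gives a sparse sketch with $O(\sqrt{dn})$ columns for which (1.1) holds with factor $1+2(2t)^{1/p}$. Any fixed $\alpha$ with $\alpha(1-\rho)>1/2$ requires order $n$ columns. In particular, the regime $\alpha\approx1$, $\rho\approx0$, which yields relative error for least squares in [16, Proposition 3.3], is unavailable with $o(n)$ columns when $p\ne2$.

Theorem 4.2 also applies to much smaller sketches.

**Corollary 5.2.** *Let $1\le p<2$, $\rho\le1/2$, and $n>s$. Every $(s,\alpha,\rho)$-OSI$_p$ with $k$ columns and any slack satisfies*
$$
\alpha\le C_p\,\frac{\log(2k/s)}{\log(n/s)},
$$
*where $C_p$ depends only on $p$.*

*Proof.* Apply Theorem 4.2 with $\varepsilon=1/4$ and $L=\lfloor\log(n/s)/\log B\rfloor$. Since $a_\varepsilon\ge\alpha/4$, we obtain $(L+1)\alpha\le5$. Now use $L+1>\log(n/s)/\log B$, $B\le8Rk/s$, and $k\ge s$. $\square$

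Thus, when $s=d$ and $k$ is polynomial in $d$, the factor in (1.1) is at least of order $(\log(n/d)/\log(2d))^{1/p}$. This limits the guarantee supplied by OSI$_p$; it is not a lower bound on the actual error of sketch-and-solve. For $p=1$, Munteanu–Omlor–Woodruff [14] obtain a constant factor with $d^{1+c}\operatorname{polylog}(n)$ columns, for any fixed $c>0$. Their argument needs the optimal residual to have bounded dilation only with constant probability. The obstruction found here comes from requiring that bound in expectation.

## 6. Conclusion

For $p\ne2$, an exactly isotropic injection must retain nearly all coordinates when its failure probability is small. Relaxing isotropy saves only a constant factor for $p>2$. For $1\le p<2$, it permits polynomial compression, at the rate given by the staircase (1.3).

Two cases remain open. When $\kappa$ equals an integer $L\ge2$, our bounds place $k_\star$ between the adjacent steps $s(n/s)^{1/L}$ and $s(n/s)^{1/(L-1)}$, but do not determine its order. When $n=s^{1+o(1)}$, the lower bound holds but the construction does not apply. Its first block has constant row sparsity, and in the Euclidean setting such blocks fail to be injective at dimension $O(s)$ [2, 7].
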